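# Least Squares in the Uniform Norm: A Short Proof of the Lebesgue-Constant Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uniform error of least squares in a misspecified linear model with random design. The main theorem of Maran and Szepesvári [2025] bounds this error, at finite sample size, through the *Lebesgue constant* of the population projection. We give a short proof from first principles, with the same sample-size condition, confidence level and constants, and with an explicit remainder. The usual argument has a separate concentration step for the Euclidean norm of a random vector. We remove this step: the required bound follows by squaring and integrating the pointwise bound that already gives the leading term. All the randomness of the design is then handled by one inequality, which we prove by one-variable calculus. The proof uses no covering argument and no imported concentration theorem. As a by-product, we obtain a short proof of the oracle inequality for the weighted estimator of the same authors, with a necessary correction to its remainder.

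## 1 Introduction

Bandit and reinforcement learning algorithms act on the values predicted by a regression model, so they need accuracy at every input. When the model is misspecified, the worst prediction of least squares can be much worse than that of the best function in the model [Du et al., 2020, Lattimore et al., 2020]. Maran and Szepesvári [2025] showed that the Lebesgue constant governs this loss. Their main result, Theorem 2 of their paper, is a high-probability bound on the uniform error of ordinary least squares (OLS).

Most of their proof concerns one term. In orthonormal coordinates $\overline{\boldsymbol\varphi}$, misspecification moves the prediction at $x$ by $\overline{\boldsymbol\varphi}(x)^\top V^{-1}s$. Here $V$ is the empirical Gram matrix, and $s$ is the empirical correlation between the features and the projection residual. The standard treatment makes two probabilistic estimates about $s$. The first bounds $\overline{\boldsymbol\varphi}(x)^\top s$ at each $x$ and gives the leading term. The second bounds $\|s\|_2$ and pays for replacing $V^{-1}$ by the identity.

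Our main observation is that the first estimate implies the second deterministically, because $\|s\|_2$ is the root mean square of the function $x\mapsto\overline{\boldsymbol\varphi}(x)^\top s$. The inverse Gram matrix therefore only multiplies the pointwise bound by a factor that tends to one. What remains is to control averages of scalars and of rank-one matrices, and one elementary lemma does both.

The resulting theorem contains the 2025 statement. It also contains the form given in the authors' later revision [Maran and Szepesvári, 2026], which requires more samples and leaves the constants unspecified. Section 4, which is not needed for the main theorem, applies the same tools to their weighted estimator.

## 2 Problem Formulation

Let $\mathcal X$ be a finite set and $f:\mathcal X\to\mathbb R$. We observe i.i.d. pairs $(x_1,y_1),\dots,(x_n,y_n)$ with $x_t\sim\mu$ and $y_t=f(x_t)+\eta_t$. The law $\mu$ need not have full support.

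**Assumption 1** (Sub-Gaussian noise). *There is $\sigma>0$ such that $\mathbb E[e^{\lambda\eta_1}\mid x_1]\le e^{\lambda^2\sigma^2/2}$ almost surely, for all $\lambda\in\mathbb R$.*

Given a feature map $\boldsymbol\varphi:\mathcal X\to\mathbb R^d$, write $f_\theta=\boldsymbol\varphi^\top\theta$ and $\mathcal F=\{f_\theta:\theta\in\mathbb R^d\}$. **Throughout, $\int\boldsymbol\varphi\boldsymbol\varphi^\top d\mu$ is non-singular.** In particular $d\le|\mathcal X|$. The uniform error, the misspecification error and the OLS estimate are

$$\mathcal E_\infty(\theta,f)=\|f_\theta-f\|_\infty,\qquad \mathcal E_\infty(f)=\inf_\theta\mathcal E_\infty(\theta,f),\qquad \hat\theta_n\in\arg\min_\theta\sum_{t=1}^n(y_t-f_\theta(x_t))^2 .$$

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix.

## 3 Bounding the uniform error of OLS

Let $\Pi$ be the $L^2(\mu)$-orthogonal projection onto $\mathcal F$. Its *Lebesgue constant* is $\Lambda=\sup_{\|g\|_\infty\le1}\|\Pi g\|_\infty\ge1$. For every $g\in\mathcal F$ we have $f-\Pi f=(f-g)-\Pi(f-g)$. This gives Lebesgue's classical bound

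$$B:=\|f-\Pi f\|_\infty\le(1+\Lambda)\mathcal E_\infty(f)\le2\Lambda\mathcal E_\infty(f).\tag{1}$$

Let $\overline{\boldsymbol\varphi}:\mathcal X\to\mathbb R^d$ list an $L^2(\mu)$-orthonormal basis of $\mathcal F$, and set $\vartheta=\max_x\|\overline{\boldsymbol\varphi}(x)\|_2$. Maran and Szepesvári denote $\Lambda$ and $\vartheta$ by $\Lambda_{d,\mu}$ and $\vartheta_{d,2}$.

**Theorem 1.** *Let Assumption 1 hold, let $\delta\in(0,1/3]$ and $n\ge20\vartheta^2\log(d/\delta)$, and put $\ell=\log(|\mathcal X|/\delta)$. With probability at least $1-3\delta$, the OLS estimate is unique and, for all $x\in\mathcal X$,*

$$|f_{\hat\theta_n}(x)-\Pi f(x)|\le\|\overline{\boldsymbol\varphi}(x)\|_2\left[3\Big(\sigma+\frac B2\Big)\sqrt{\frac\ell n}+\frac{9\sqrt d\,\vartheta B\,\ell}{n}\right].\tag{2}$$

*Consequently,*

$$\mathcal E_\infty(\hat\theta_n,f)\le(1+\Lambda)\mathcal E_\infty(f)+3\big(\sigma+\Lambda\mathcal E_\infty(f)\big)\vartheta\sqrt{\frac\ell n}+\frac{18\sqrt d\,\vartheta^2\Lambda\mathcal E_\infty(f)\,\ell}{n}.\tag{3}$$

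All proofs are in the appendices; this one is in Appendix B.2.

Inequality (3) is Theorem 2 of Maran and Szepesvári [2025]. Their last term is written $\mathrm{poly}(d,\vartheta,\Lambda\mathcal E_\infty(f))/n$, which suppresses logarithmic factors. Their Lemma 6 gives it as

$$\widetilde{\mathcal O}\big(n^{-1}\sqrt d\,\vartheta^2\Lambda\mathcal E_\infty(f)+n^{-3/2}d\,\vartheta^3\Lambda\mathcal E_\infty(f)\big).$$

Our remainder has only the first of these terms and, like theirs, does not involve $\sigma$.

The revision makes the logarithm explicit. With $\ell'=\log(8d|\mathcal X|/\delta)$ and $B'=(1+\Lambda)\mathcal E_\infty(f)$, its Theorem 2 assumes $n\ge64\vartheta^2\ell'$. It bounds the error, with probability $1-\delta$, by

$$B'+C_0\big[(\sigma+B')\vartheta\sqrt{\ell'/n}+B'\vartheta^2\sqrt d\,\ell'/n\big]$$

for a universal constant $C_0$. Applying (2) with $\delta/3$ gives this with $C_0=9$, under a sample-size condition that does not depend on $|\mathcal X|$.

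### 3.1 The two ingredients

The first lemma is deterministic. It shows that a pointwise bound survives multiplication by the inverse of a matrix close to the identity.

**Lemma 1.** *Let $V$ be a $d\times d$ matrix with $\|V-I\|_2\le\varepsilon\le1/2$, and let $s\in\mathbb R^d$. If $|\overline{\boldsymbol\varphi}(x)^\top s|\le\tau\|\overline{\boldsymbol\varphi}(x)\|_2$ for all $x\in\mathcal X$, then*

$$|\overline{\boldsymbol\varphi}(x)^\top V^{-1}s|\le(1+2\varepsilon\sqrt d)\,\tau\|\overline{\boldsymbol\varphi}(x)\|_2\qquad\text{for all }x\in\mathcal X .$$

The second is Bernstein's inequality for summands of rank at most one. With $m=d$ it supplies the hypothesis of Lemma 1 on $V$, and with $m=1$ it supplies the hypothesis on $s$.

**Lemma 2.** *Let $H_1,\dots,H_n$ be i.i.d. real symmetric $m\times m$ matrices of rank at most one. Suppose that $\mathbb EH_1=cI$, $\mathbb EH_1^2\preceq vI$ and $\|H_1\|_2\le b$, where $c\in\mathbb R$ and $v,b>0$. Then for all $u>0$,*

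$$\mathbb P\Big(\Big\|\frac1n\sum_{t=1}^nH_t-cI\Big\|_2>u\Big)\le2m\exp\Big(-\frac{nu^2}{2v+2bu/3}\Big).$$

**What is no longer needed.** To bound $\|s\|_2$, the 2025 proof builds a $1/n$-net of the unit sphere, applies Bernstein's inequality on the net, takes a union bound and controls the discretization error. One could instead use a vector Bernstein inequality or a union bound over coordinates, but each choice adds another random event to control. Lemma 1 needs no such event. The 2025 proof also imports the matrix Chernoff theorem of Tropp [2015], which is derived there from Lieb's concavity theorem. For rank-one summands, a differential inequality in one variable suffices (Appendix A).

## 4 Regularized estimators

Extend the features to $D\ge d$ functions whose population Gram matrix is non-singular. Let $\overline{\boldsymbol\varphi}_D$ and $\widehat{\boldsymbol\varphi}_D$ be their Gram–Schmidt orthonormalizations under $\mu$ and under the empirical measure $\mu_n$ of the inputs. The latter exists when the empirical Gram matrix is non-singular. Put $\vartheta_D=\max_x\|\overline{\boldsymbol\varphi}_D(x)\|_2$. The quantity $\mathcal E_\infty(f)$ still refers to the original $d$ features.

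Let $\mathcal A$ be the set of diagonal $D\times D$ matrices with entries in $[0,1]$ whose first $d$ diagonal entries equal one. For $A\in\mathcal A$, define the kernels

$$K_A(x,z)=\overline{\boldsymbol\varphi}_D(x)^\top A\,\overline{\boldsymbol\varphi}_D(z),\qquad \widehat K_A(x,z)=\widehat{\boldsymbol\varphi}_D(x)^\top A\,\widehat{\boldsymbol\varphi}_D(z).$$

The oracle constant and the empirical Lebesgue constant are

$$\Lambda^{\rm Oracle}=\min_{A\in\mathcal A}\max_x\int|K_A(x,\cdot)|\,d\mu,\qquad J(A)=\max_x\int|\widehat K_A(x,\cdot)|\,d\mu_n .$$

The *Best Weighted Regularizer* of Maran and Szepesvári uses the inputs alone to choose $\hat A\in\mathcal A$ with $J(\hat A)\le\min_{\mathcal A}J+\kappa$, for a tolerance $\kappa\ge0$. It outputs $\hat f_{\rm BWR}=\frac1n\sum_t\widehat K_{\hat A}(\cdot,x_t)y_t$.

**Theorem 2.** *Let Assumption 1 hold, let $\delta\in(0,1/3]$ and $n\ge20\vartheta_D^2\log(D/\delta)$, and put $\ell=\log(|\mathcal X|/\delta)$. With probability at least $1-3\delta$, the estimator is well defined and*

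$$\|\hat f_{\rm BWR}-f\|_\infty\le(1+\Lambda^{\rm Oracle}+\kappa+\Delta)\,\mathcal E_\infty(f)+3\sigma\vartheta_D\sqrt{\ell/n},$$

*where*

$$\Delta=\frac32\vartheta_D\sqrt{\frac\ell n}+\frac{\vartheta_D^2\ell}{n}+10\,\vartheta_D^2\log_2(4D)\sqrt{\frac{\log(D/\delta)}{n}} .$$

Theorem 11 of the 2025 paper states the remainder $\widetilde{\mathcal O}(\vartheta_D\sqrt{D\ell/n}+\vartheta_D^2\ell/n)$. This covers the last term of $\Delta$ when $\vartheta_D=\widetilde{\mathcal O}(\sqrt D)$, but in general a term of order $\vartheta_D^2/\sqrt n$ is necessary (Appendix C.2). The correction is due to Maran and Szepesvári [2026, Theorem 12], whose version also covers infinite domains and has no $\log|\mathcal X|$ in $\Delta$. Both papers compare empirical and population Lebesgue constants uniformly over $\mathcal A$. We need the comparison only at the oracle weights.

## 5 Related works

In *econometrics*, uniform bounds for series least squares were developed by Newey [1997], Belloni et al. [2015] and Chen and Christensen [2015]. The last two use the Lebesgue constant and random matrix inequalities. In *statistics and numerical analysis*, finite-sample analyses built on the Gram matrix $V$ and the vector $s$ appear in Cohen et al. [2013], Hsu et al. [2014] and Kuchibhotla et al. [2019].

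The closest work is that of Maran and Szepesvári [2025, 2026]. We keep their decomposition (5) and their treatment of the noise by conditioning, both of which are standard. The identity $\int\|\overline{\boldsymbol\varphi}\|_2^2\,d\mu=d$ is also standard, and they use it to show that $\vartheta\ge\sqrt d$. Our contribution is to use it to eliminate the concentration argument for $\|s\|_2$. We have seen the statements of the 2026 revision but not its appendix proofs, so the step-by-step comparison in Section 3.1 is with the 2025 proof.

Lemma 2 is not new. Its proof follows the trace-exponential method of Ahlswede and Winter [2002], in the Bernstein form of Gross [2011], and verifies the rank-one case of the Golden–Thompson inequality directly. The logarithmic bound on Cholesky factors in Appendix C.1 goes back to Drmač et al. [1994] and Edelman and Mascarenhas [1995]. The bound on triangular truncation used there is due to Kwapień and Pełczyński [1970].

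## 6 Conclusion

The Lebesgue-constant bound for OLS follows from three events: the Gram matrix is close to the identity, the residual averages are small at each input, and the noise averages are small at each input. On these events the second-order term is controlled deterministically. This gives a proof from first principles that keeps the original constants and also yields a pointwise bound.

## A General-interest results

*Proof of Lemma 2.* Let $S$ be symmetric, let $P$ be an orthogonal projection, and set $F(h)=\operatorname{tr}e^{S+hP}$. Then $F'(h)=\operatorname{tr}(e^{S+hP}P)$. Work in an orthonormal eigenbasis of $S+hP$, with eigenvalues $a_i$. Duhamel's formula for the derivative of the exponential, convexity of $\exp$, and $P^2=P$ give

$$F''(h)=\sum_{i,j}P_{ij}^2\int_0^1e^{ra_i+(1-r)a_j}\,dr\le\sum_{i,j}P_{ij}^2\,\frac{e^{a_i}+e^{a_j}}2=\operatorname{tr}(e^{S+hP}P^2)=F'(h).$$

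Thus $e^{-h}F'(h)$ is non-increasing. Integrating $F'$ from $0$ gives $F(h)\le F(0)+(e^h-1)F'(0)$ for either sign of $h$. A symmetric matrix $H$ of rank at most one has the form $hP$, and then $e^H=I+(e^h-1)P$. Hence

$$\operatorname{tr}e^{S+H}\le\operatorname{tr}(e^Se^H).\tag{4}$$

Let $|\lambda|b<3$ and $\psi=\lambda^2/(2-2|\lambda|b/3)$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we have $e^{\lambda z}\le1+\lambda z+\psi z^2$ for $|z|\le b$. Therefore $\mathbb Ee^{\lambda H_t}\preceq e^{\lambda c+\psi v}I$. Using (4) and independence to remove one summand at a time, we get

$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_t(H_t-cI)\Big)\le me^{n\psi v}.$$

By Markov's inequality, the matrix $\operatorname{sign}(\lambda)\frac1n\sum_t(H_t-cI)$ has an eigenvalue above $u$ with probability at most $me^{n(\psi v-|\lambda|u)}$. Take $\lambda=\pm u/(v+bu/3)$, for which $\psi v=|\lambda|u/2$, and add the two probabilities. $\square$

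## B Proofs from Section 3

### B.1 Proof of Lemma 1

Square the hypothesis and integrate it against $\mu$. By orthonormality,

$$\|s\|_2^2=\int(\overline{\boldsymbol\varphi}^\top s)^2\,d\mu\le\tau^2\int\|\overline{\boldsymbol\varphi}\|_2^2\,d\mu=d\tau^2 .$$

Since $\|V^{-1}\|_2\le2$, the vector $V^{-1}s-s=(I-V)V^{-1}s$ has norm at most $2\varepsilon\sqrt d\,\tau$. The claim follows from the Cauchy–Schwarz inequality. $\square$

### B.2 Proof of Theorem 1

Let $\zeta=f-\Pi f$, so that $|\zeta|\le B$ and $\int\overline{\boldsymbol\varphi}\,\zeta\,d\mu=0$. Define

$$V=\frac1n\sum_t\overline{\boldsymbol\varphi}(x_t)\overline{\boldsymbol\varphi}(x_t)^\top,\qquad s=\frac1n\sum_t\overline{\boldsymbol\varphi}(x_t)\zeta(x_t),$$

$$\varepsilon=\vartheta\sqrt{\frac{5\log(d/\delta)}n},\qquad w=\frac32\sqrt{\frac\ell n}+\frac{\vartheta\ell}n .$$

The condition on $n$ says exactly that $\varepsilon\le1/2$. When $V$ is invertible, the OLS estimate is unique. Substituting $y_t=\Pi f(x_t)+\zeta(x_t)+\eta_t$ in the normal equations then gives

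$$f_{\hat\theta_n}(x)-\Pi f(x)=\overline{\boldsymbol\varphi}(x)^\top V^{-1}s+\sum_tc_t(x)\eta_t,\qquad c_t(x)=\frac1n\overline{\boldsymbol\varphi}(x)^\top V^{-1}\overline{\boldsymbol\varphi}(x_t).\tag{5}$$

Write $a_x=\|\overline{\boldsymbol\varphi}(x)\|_2$. At points with $a_x=0$, all the bounds below are trivial.

**(I) The Gram matrix.** Apply Lemma 2 to $H_t=\overline{\boldsymbol\varphi}(x_t)\overline{\boldsymbol\varphi}(x_t)^\top$. Since $H_t^2\preceq\vartheta^2H_t$, we can take $c=1$ and $v=b=\vartheta^2$. For $u=\varepsilon\le1/2$, the fraction in the exponent is at least $\frac{15}7\log(d/\delta)$. Hence, except with probability $2\delta^{15/7}$,

$$\|V-I\|_2\le\varepsilon .$$

**(II) The residual.** If $B=0$ then $s=0$. Otherwise, apply Lemma 2 to the scalars $H_t=\overline{\boldsymbol\varphi}(x)^\top\overline{\boldsymbol\varphi}(x_t)\zeta(x_t)/(Ba_x)$. By orthonormality we can take $c=0$, $v=1$ and $b=\vartheta$. The choice $u=w$ satisfies

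$$nw^2\ge\tfrac94\ell+\vartheta\ell w\ge\tfrac98\ell\,(2+2\vartheta w/3).$$

Hence, except with probability $2|\mathcal X|e^{-9\ell/8}\le2\delta^{9/8}$,

$$|\overline{\boldsymbol\varphi}(x)^\top s|\le Bw\,a_x\qquad\text{for all }x .$$

**(III) The noise.** Condition on inputs for which (I) holds. Then

$$\sum_tc_t(x)^2=\frac1n\overline{\boldsymbol\varphi}(x)^\top V^{-1}\overline{\boldsymbol\varphi}(x)\le\frac{2a_x^2}n .$$

The $\eta_t$ are conditionally independent. By Assumption 1, the conditional moment generating function of $\sum_tc_t(x)\eta_t$ is at most $\exp(\lambda^2\sigma^2a_x^2/n)$. Markov's inequality bounds its two-sided tail at $u$ by $2\exp(-nu^2/(4\sigma^2a_x^2))$. Hence, except with conditional probability $2|\mathcal X|e^{-9\ell/4}\le2\delta^{9/4}$,

$$\Big|\sum_tc_t(x)\eta_t\Big|\le3\sigma a_x\sqrt{\ell/n}\qquad\text{for all }x .$$

**Combining the bounds.** As $\delta\le1/3$, the total failure probability is at most

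$$2\delta\,(3^{-8/7}+3^{-1/8}+3^{-5/4})\le2\delta\,(0.29+0.88+0.26)<3\delta .$$

On events (I) and (II), Lemma 1 with $\tau=Bw$ bounds the first term of (5) by $(1+2\varepsilon\sqrt d)\,wBa_x$. We have $2\varepsilon\le1$, and $d\le|\mathcal X|$ gives $\varepsilon\le\vartheta\sqrt{5\ell/n}$. Therefore

$$(1+2\varepsilon\sqrt d)\,w\le\frac32\sqrt{\frac\ell n}+(3\sqrt5+2)\frac{\sqrt d\,\vartheta\ell}n .$$

Since $3\sqrt5+2<9$, adding (III) proves (2). Inequality (3) follows from (2), (1) and $a_x\le\vartheta$. $\square$

## C Proofs from Section 4

### C.1 Proof of Theorem 2

Define $V$, $\varepsilon$ and $w$ as in Appendix B.2, using all $D$ features, and work on event (I). By Gram–Schmidt, $\overline{\boldsymbol\varphi}_D=C\widehat{\boldsymbol\varphi}_D$, where $C$ is lower triangular with positive diagonal and $CC^\top=V$. Thus $\|C\|_2\le\sqrt{3/2}$, $\|C^{-1}\|_2\le\sqrt2$ and $\|\widehat{\boldsymbol\varphi}_D(x)\|_2\le\sqrt2\,\vartheta_D$.

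**The change of basis.** The matrix $M=C-C^{-\top}=(V-I)C^{-\top}$ has norm at most $\sqrt2\,\varepsilon$. It has the same strictly lower triangular part as $C$, and $|C_{ii}-1|\le|C_{ii}-1/C_{ii}|=|M_{ii}|$.

The strictly lower triangular part of $M$ has norm at most $\lceil\log_2D\rceil\|M\|_2$. Indeed, split the indices into two consecutive halves. The lower-left block has norm at most $\|M\|_2$, and what remains is block diagonal, so induction applies to its two blocks. It follows that $\|C-I\|_2\le\sqrt2\,\varepsilon\log_2(4D)$.

Let $A$ be a fixed matrix attaining $\Lambda^{\rm Oracle}$. By Cauchy–Schwarz and orthonormality under $\mu_n$,

$$\int|\widehat K_A(x,\cdot)-K_A(x,\cdot)|\,d\mu_n\le\|(A-C^\top AC)\widehat{\boldsymbol\varphi}_D(x)\|_2\le(1+\|C\|_2)\,\|C-I\|_2\,\sqrt2\,\vartheta_D .$$

This is at most the last term of $\Delta$, because $2\sqrt5\,(1+\sqrt{3/2})<10$.

**The change of measure.** Repeat step (II) with the scalars $H_t=|K_A(x,x_t)|/\vartheta_D$, for which $v=1$, $b=\vartheta_D$ and $c\le\Lambda^{\rm Oracle}/\vartheta_D$. Except with probability $2\delta^{9/8}$,

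$$\max_x\int|K_A(x,\cdot)|\,d\mu_n\le\Lambda^{\rm Oracle}+\vartheta_Dw .$$

Together, the two displays give $J(\hat A)\le J(A)+\kappa\le\Lambda^{\rm Oracle}+\Delta+\kappa$.

**The error.** The operator $g\mapsto\int\widehat K_{\hat A}(\cdot,z)g(z)\,d\mu_n(z)$ fixes every function in $\mathcal F$ and has operator norm $J(\hat A)$ in the uniform norm. As in (1), its error on $f$ is at most $(1+J(\hat A))\mathcal E_\infty(f)$. The noise weights $\widehat K_{\hat A}(x,x_t)/n$ depend only on the inputs, and their squares sum to $\|\hat A\widehat{\boldsymbol\varphi}_D(x)\|_2^2/n\le2\vartheta_D^2/n$. Step (III) therefore bounds the noise by $3\sigma\vartheta_D\sqrt{\ell/n}$. The three failure probabilities are the same as in Appendix B.2. $\square$

### C.2 The additional term is necessary

Let $a$ be a large integer, $p=a^{-2}$, $n=a^3$ and $D=d=1$. On three points, take

$$\mu=(1-p,\,p,\,0),\qquad\varphi=(1,\,a,\,a),\qquad f=(1,\,1,\,-1),$$

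with no noise. Then $\mathcal E_\infty(f)=1$ and $a/\sqrt2\le\vartheta_D\le a$.

Put $g(q)=a(1-q+qa)/(1-q+qa^2)$, and let $\hat p$ be the empirical frequency of the second point. Then $\Lambda^{\rm Oracle}=g(p)$, and the error at the third point is $1+g(\hat p)$. On $[0,p]$,

$$g'(q)=-\frac{a^2(a-1)}{(1-q+qa^2)^2}\le-\frac{a^2(a-1)}4 .$$

Since $np=a\to\infty$, the central limit theorem shows that $\hat p\le p-\sqrt{p/n}$ with probability at least $0.15$ for large $a$. On this event the error exceeds $(1+\Lambda^{\rm Oracle})\mathcal E_\infty(f)$ by at least $a(a-1)/(4\sqrt n)$. This excess is of order $\vartheta_D^2/\sqrt n$ and tends to infinity. For fixed $\delta$, the remainder $\widetilde{\mathcal O}(\vartheta_D\sqrt{D\ell/n}+\vartheta_D^2\ell/n)$ tends to zero. $\square$
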